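# The Price of Monotonicity in Primal-Dual Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mizuno, Todd and Tunçel showed that primal-dual path-following algorithms for linear programming can be made monotone in both objective values without changing their worst-case iteration bounds. We show that this does not hold problem by problem. For fixed neighborhood and centering parameters, we construct problems with $n$ variables, and starting points well inside the wide neighborhood, on which the usual long-step algorithm reduces the duality gap by the factor $2^{-t}$ in $O(t)$ iterations. Every monotone sequence of Newton steps in that neighborhood, with common primal and dual step sizes of at most one, needs $\Omega(\sqrt n)$ iterations already for a constant $t$. In the two-sided infinity-norm neighborhood the same separation holds for arbitrary polygonal paths from a central starting point, and there the order $\sqrt n$ is best possible. From suitable starting points on the boundary of the neighborhood, the price is unbounded even in fixed dimension. On a cube, two Newton steps suffice, while every monotone Newton sequence in the neighborhood needs $\Omega(n^{1/4}t)$ steps and the wide-neighborhood algorithm of Mizuno, Todd and Tunçel needs $\Omega(\sqrt n\,t)$.

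**Keywords:** Linear programming, interior-point methods, monotonicity, lower bounds.

## 1 Introduction

A primal-dual interior-point algorithm drives the duality gap to zero, but one of the two objective values may get worse along the way. For primal algorithms, Anstreicher [An86, An91] showed how to prevent this without losing polynomiality. Mizuno, Todd and Tunçel [MTT92] did the same for primal-dual path following. They multiply the usual centering parameter by a factor $\bar\gamma\in(0,1]$ computed at each iterate. Both objectives then improve, and the bounds of $O(nt)$ iterations in the wide neighborhood and $O(\sqrt n\,t)$ in the narrow one survive. They also suggest that the smaller centering parameter may allow longer steps.

Monotonicity therefore costs nothing in these worst-case bounds. We ask whether it is also free on each individual problem: can a monotone algorithm always come within a constant factor of a non-monotone one? We show that it cannot, however its parameters are chosen.

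First, we construct problems on which the long-step algorithm of [KMY89, MTY93] needs only $O(t)$ iterations, while every monotone sequence of Newton steps in the same neighborhood needs $\Omega(\sqrt n)$ for a constant $t$ (Theorem 4.1). A Newton step here has a common primal and dual step size of at most one. The starting point can be placed in any fixed infinity-norm neighborhood of the central path. The lower bound even allows the primal objective to oscillate, provided that it never exceeds its initial value.

Then we remove the restriction on search directions. For polygonal paths in the two-sided infinity-norm neighborhood, we obtain the same separation from a point on the central path (Theorem 4.2). The narrow-neighborhood algorithm of [MTT92] matches this lower bound.

Finally, we consider starting points on or very near the boundary of a neighborhood, where the price grows with $t$. On a cube, the monotone wide-neighborhood algorithm of [MTT92] is slower by a factor $\Omega(\sqrt n)$ than the algorithm it modifies (Theorem 5.1). For both neighborhoods used in [MTT92], two non-monotone Newton steps can replace arbitrarily many monotone ones (Theorems 5.1 and 5.2). In the wide neighborhood the analogous statement holds for arbitrary polygonal paths, already for $n=3$ (Theorem 5.3).

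Earlier lower bounds do not depend on monotonicity. Todd and Ye [TY96] showed that long-step primal-dual algorithms can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [DNT08] obtained a bound of nearly $\sqrt n$ for path following. We borrow from them the device of weighting constraints by repeating them. Slowing an interior-point method by a polygon with many sides goes back to Powell [Po93]. Counting the segments of a polygonal path in a neighborhood is the approach of Allamigeon et al. [ABGJ18, ADLNV22]. The new ingredient in our main construction is a way around the polygon that is open only to algorithms that let the primal objective increase. For edge paths on lattice polytopes, Black [Bl26] recently separated the monotone diameter from the ordinary one. We know of no earlier separation of this kind for interior-point methods.

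## 2 Preliminaries

Consider the pair
$$
(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},
$$
with $x,s\in\mathbb R^n$. Let $\mathcal F_0$ be the set of strictly positive feasible pairs $(x,s)$. Write $\mu=x^Ts/n$, $X=\mathrm{diag}(x)$, $S=\mathrm{diag}(s)$, and $e$ for the vector of ones. For $\beta\in(0,1)$, let
$$
\begin{aligned}
\mathcal N_2(\beta)&=\{(x,s)\in\mathcal F_0:\|Xs-\mu e\|_2\le\beta\mu\},\\
\mathcal N_\infty(\beta)&=\{(x,s)\in\mathcal F_0:\|Xs-\mu e\|_\infty\le\beta\mu\},\\
\mathcal N_\infty^-(\beta)&=\{(x,s)\in\mathcal F_0: Xs\ge(1-\beta)\mu e\}.
\end{aligned}
$$
We call the numbers $x_js_j$ the *products*, and we put $K:=2/(1-\beta)$.

A *Newton step* with centering parameter $\gamma\in[0,1]$ and step size $\alpha\in(0,1]$ leads to $(x^+,s^+)=(x+\alpha\,dx,\ s+\alpha\,ds)$, where
$$
A\,dx=0,\qquad ds\in\operatorname{range}A^T,\qquad S\,dx+X\,ds=\gamma\mu e-Xs. \tag{1}
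$$
Since $dx^Tds=0$,
$$
x_j^+s_j^+=(1-\alpha)x_js_j+\alpha\gamma\mu+\alpha^2dx_jds_j,\qquad \mu^+=(1-\alpha+\alpha\gamma)\mu. \tag{2}
$$

A *Newton sequence in* $\mathcal N$ is a sequence of points of $\mathcal N$ joined by Newton steps, whose parameters may be chosen in any way. A *polygonal path in* $\mathcal N$ may use arbitrary directions, but its segments must lie in $\mathcal N$. A sequence or path from $(x^0,s^0)$ *gains $t$ bits* if it ends with $\mu\le2^{-t}\mu^0$. We always take $t\ge1$.

A sequence or path is *monotone* if $c^Tx$ never increases and $b^Ty$ never decreases. It is *weakly monotone* if $c^Tx\le c^Tx^0$ and $\mu\le\mu^0$ throughout. Monotonicity implies weak monotonicity. For Newton sequences the condition on $\mu$ is automatic.

Fix $\gamma'\in(0,1)$. The *long-step algorithm* uses $\gamma=\gamma'$ and the largest $\alpha\le1$ for which $(x^+,s^+)\in\mathcal N_\infty^-(\beta)$. *Algorithm I* of [MTT92] has the same step rule, with $\gamma=\gamma'\bar\gamma$. The only other fact we need about it is that it is monotone [MTT92, Theorem 4.1]. The following estimates are of a standard kind.

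**Lemma 2.1.** *Let $(x,s)\in\mathcal N_\infty^-(\beta)$ and $\gamma,\alpha\in[0,1]$.*

*(a) $x_j^+s_j^+\le\max\{x_js_j,\ \mu/(1-\beta)\}$ for each $j$.*

*(b) $\sum_j\big[(s_j/x_j)dx_j^2+(x_j/s_j)ds_j^2\big]\le Kn\mu$.*

*(c) Suppose $|dx_j|\le\Gamma x_j$ and $|ds_j|\le\Gamma s_j$ for all $j$, where $\Gamma\ge1$, and let $\alpha\le\beta\gamma/(2\Gamma^2)$. Then $(x^+,s^+)\in\mathcal N_\infty^-(\beta)$. If $(x,s)$ lies in $\mathcal N_\infty(\beta)$, so does $(x^+,s^+)$.*

**Proof:** Put $w_j=x_js_j$. By (1), $dx_j/x_j+ds_j/s_j=\gamma\mu/w_j-1$.

(a) The arithmetic-geometric mean inequality gives
$$
x_j^+s_j^+\le w_j\left(1+\tfrac\alpha2(\gamma\mu/w_j-1)\right)^2.
$$
This is at most $w_j$ if $w_j\ge\gamma\mu$, and at most $\gamma^2\mu^2/w_j\le\mu/(1-\beta)$ otherwise.

(b) The sum equals $\sum_j(\gamma\mu-w_j)^2/w_j\le\sum_j(\mu^2/w_j+w_j)\le Kn\mu$.

(c) The new point is positive because $\alpha\Gamma\le1/2$. Also $\alpha^2|dx_jds_j|\le\alpha\beta\gamma w_j/2$. By (2),
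$$
x_j^+s_j^+\ge(1-\alpha-\alpha\beta\gamma/2)(1-\beta)\mu+\alpha\gamma\mu\ge(1-\beta)\mu^+.
$$
If $w_j\le(1+\beta)\mu$, then $x_j^+s_j^+\le(1-\alpha)(1+\beta)\mu+\alpha\gamma\mu+\alpha\beta\gamma\mu=(1+\beta)\mu^+$. □

Most of our examples have the form $\min\{g^T\xi: x=B\xi+q\ge0\}$, with $B$ of full column rank. This is an instance of (P): take $A$ with null space $\operatorname{range}B$, put $b=Aq$, and choose $c$ with $B^Tc=g$. Then $x$ is the vector of slacks and $s$ the vector of multipliers. Dual feasibility reads $B^Ts=g$, $s\ge0$, and directions satisfy $dx=B\,d\xi$ and $B^Tds=0$.

We often use a *pair* of constraints $x_1=1+z\ge0$, $x_2=1-z\ge0$. For such a pair, put
$$
p=x_1s_1+x_2s_2,\qquad r=s_1-s_2,\qquad dr=ds_1-ds_2.
$$
Then $s_1+s_2=p-zr$, and
$$
x_1s_1-x_2s_2=zp+(1-z^2)r, \tag{3}
$$
$$
(p-2zr)\,dz=-2\gamma\mu z-(1-z^2)(r+dr), \tag{4}
$$
$$
p^+-2\mu^+=(1-\alpha)(p-2\mu)+\alpha^2dz\,dr. \tag{5}
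$$
To get (4), multiply the pair's two equations in (1) by $1-z$ and $1+z$ respectively, and subtract. Equation (5) follows from (2).

## 3 Construction

The example has three variables $u,h,z$. To close the gap, $u$ must travel from $1$ to nearly $0$. The objective presses $h$ down onto the higher of a flat floor and a convex polygon with about $\sqrt n$ sides. Increasing $z$ sinks the polygon below the floor, but costs more than can be saved on $u$ and $h$. So a monotone algorithm has to follow the polygon.

Fix $\beta,\gamma'\in(0,1)$ and $\beta_0\in(0,\beta/8]$. Define the constants
$$
\mu_*=\frac1{128K},\qquad R=\frac4{\gamma'\beta_0},\qquad \varepsilon=\frac{\gamma'\mu_*}{24R},\qquad L=\left\lceil\frac{8R}\varepsilon\right\rceil.
$$
Note that $\varepsilon\le\beta_0\mu_*/96$. Let $J>400K$ be an integer, to be taken sufficiently large in terms of these constants. The only parameter that grows is an integer $k\ge2$. Put $M=Jk^2$ and $N=LM$.

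For a number $z^0$ specified below, let
$$
\zeta=h+R(z-z^0)-(2-u)^2+\tfrac32,\qquad \sigma_\tau=\zeta+(u-\tau)^2\quad(0\le\tau\le\tfrac12).
$$
Each $\sigma_\tau$ is affine in $(u,h,z)$:
$$
\sigma_\tau=\tfrac12+(1-\tau)^2+h+R(z-z^0)-(4-2\tau)(1-u). \tag{6}
$$
The constraints are as follows.

| Name | Constraint | Copies |
|---|---|---|
| pair | $1+z\ge0,\ \ 1-z\ge0$ | $N$ |
| wall | $u\ge0$ | $M$ |
| floor | $h\ge0$ | $k^2$ |
| last side | $\sigma_0\ge0$ | $k^2$ |
| light sides | $\sigma_{\tau_i}\ge0$, where $\tau_i=\frac14+\frac i{4k}$, $i=1,\dots,k$ | one each |

Thus $M\le n\le(2L+2)M$, and $n=\Theta(k^2)$. Let $T$ index all side constraints, including the copies of the last side, so that $|T|\le2k^2$.

The starting point has $(u,h,z)=(1,8/J,z^0)$. In each pair we choose the multipliers so that $p=2$ and $r=\varepsilon$. For all other constraints we take $s_j^0=1/x_j^0$. Then $\mu^0=1$. By (3), the products in a pair are
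$$
1\pm\left(z^0+\tfrac\varepsilon2\big(1-(z^0)^2\big)\right).
$$
We use two values of $z^0$.

* In *Example A*, $z^0=-\beta_0$. The starting point lies in $\mathcal N_\infty(\beta_0)$.
* In *Example B*, $z^0$ is the root of $z+\varepsilon(1-z^2)/2$ in $(-\varepsilon/2,0)$. The starting point lies on the central path.

The objective is defined by $g=B^Ts^0$, which makes $s^0$ feasible. Write $\Sigma_{\rm wall}$ and $\Sigma_{\rm floor}$ for the sums of the wall and floor multipliers. The dual equations are
$$
\begin{aligned}
\Sigma_{\rm wall}+\sum_T(4-2\tau(j))s_j&=g_u=M+\sum_T(4-2\tau(j))s_j^0,\\
\Sigma_{\rm floor}+\sum_Ts_j&=g_h=M/8+\sum_Ts_j^0,\\
\sum_{\rm pairs}r+R\sum_Ts_j&=g_z=N\varepsilon+R\sum_Ts_j^0,
\end{aligned} \tag{7}
$$
where $\tau(j)$ is the parameter of side $j$. By (6), $\sum_Ts_j^0\le4k^2$. Hence every dual feasible $s$ satisfies
$$
\Sigma_{\rm wall}\ge g_u-4g_h\ge M/2-16k^2\ge M/4. \tag{8}
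$$

## 4 Analysis

We begin with the lower bound, which is the same in both examples.

**Lemma 4.1.** *Let $(x,s)\in\mathcal F_0$ have $c^Tx\le c^Tx^0$, all products at most $K$, and $u\in[\frac14,\frac12]$. Then $|\zeta|\le1/k^2$.*

**Proof:** Since $u,h>0$, the bound on the objective gives
$$
g_z(z-z^0)\le g_u+8g_h/J\le2M.
$$
Hence $R(z-z^0)\le2R/(L\varepsilon)\le1/4$.

Some $\tau_i$ is within $1/(4k)$ of $u$, so feasibility gives $\zeta>-1/(16k^2)\ge-1/64$. It follows that
$$
\sigma_0=\zeta+u^2\ge\tfrac1{32},\qquad h=\zeta+(2-u)^2-\tfrac32-R(z-z^0)\ge\tfrac14.
$$
The multipliers of the floor and the last side therefore sum to at most $36Kk^2$.

Suppose $\zeta>1/k^2$. The sum of a nonnegative unimodal function over a grid is at most its maximum plus its integral divided by the spacing. So the multipliers of the light sides sum to at most
$$
\sum_{i=1}^k\frac K{\zeta+(u-\tau_i)^2}\le K\left(\frac1\zeta+\frac{4\pi k}{\sqrt\zeta}\right)\le14Kk^2.
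$$
The second equation of (7) now gives $M/8\le50Kk^2$, which contradicts $J>400K$. □

Define the constant $t_0=\log_2(32(L+1))$.

**Lemma 4.2.** *Suppose a polygonal path in $\mathcal F_0$ starts at $(x^0,s^0)$ and gains $t_0$ bits. If $c^Tx\le c^Tx^0$ and all products are at most $K$ everywhere on the path, then it has at least $k/12$ segments.*

**Proof:** At the end of the path, (8) gives $uM/4\le x^Ts\le2^{-t_0}n\le M/16$. So $u$ passes through every value in $[\frac14,\frac12]$.

Consider the part of one segment on which $u$ lies in this interval, and let $\Delta u$ be the change of $u$ along it. Since $\zeta+u^2$ is affine, the value of $\zeta$ at the midpoint exceeds the average of its end values by $(\Delta u)^2/4$. By Lemma 4.1 this is at most $2/k^2$, so $|\Delta u|<3/k$. At least $k/12$ such parts are needed to cover the interval. □

We turn to the upper bounds. Call a point *symmetric* if copies of the same constraint have equal multipliers. The starting point is symmetric, and Newton steps preserve symmetry because (1) has a unique solution. At a symmetric point we write $s_w$ for the common wall multiplier. By (8), $s_w\ge1/4$.

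**Lemma 4.3.** *Consider a symmetric point of $\mathcal N_\infty^-(\beta)$ with all products at most $K$.*

*(a) If $us_w\le1/64$, then every light side has slack at least $1/32$.*

*(b) If every light side has slack at least $1/32$, then $|dx_j|\le\Gamma x_j$ and $|ds_j|\le\Gamma s_j$ for all $j$ and all $\gamma\in[0,1]$. Here $\Gamma\ge1$ is independent of $k$ and of the point.*

**Proof:** We use the identity $\sigma_\tau=\sigma_0+\tau(\tau-2u)$.

(a) Here $u\le1/16$, so $\sigma_\tau>\tau(\tau-2u)\ge1/32$ for $\tau\ge1/4$.

(b) For a constraint with at least $k^2$ copies, Lemma 2.1(b) gives
$$
k^2(1-\beta)(dx_j/x_j)^2\le Kn.
$$
So $|dx_j|\le\Gamma_1x_j$ for a constant $\Gamma_1$. This covers all constraints except the light sides. For those, $u\le4K$ yields
$$
|d\sigma_\tau|\le\Gamma_1(\sigma_0+u)\le\Gamma_1(\sigma_\tau+2u)\le\Gamma_1(1+256K)\sigma_\tau.
$$
Finally, (1) gives $|ds_j/s_j|\le K+|dx_j/x_j|$. □

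In the next two proofs, $o(1)$ denotes a quantity that tends to zero as $J\to\infty$, uniformly in $k$ and in the point considered. The first shows that the centering term raises $z$ quickly enough to keep the polygon away.

**Lemma 4.4.** *In Example A with $J$ sufficiently large, every light side has slack at least $1/32$ at every iterate of the long-step algorithm.*

**Proof:** Write $\gamma=\gamma'$. By Lemma 2.1(a), all products remain at most $K$. Call an iterate *early* if $\mu\ge\mu_*$ and $x_j\ge1/4$ for all $j\in T$. The starting point is early. Suppose that iterates $0,\dots,\ell$ are early. We show that all side slacks are at least $1/4$ at iterate $\ell+1$.

At an early iterate, $\sum_Ts_j\le8Kk^2$ and $\sum_Ts_j/x_j\le32Kk^2$. By Lemma 2.1(b) and the Cauchy–Schwarz inequality,
$$
\sum_T|ds_j|\le\sqrt{32K^2k^2n}\le 8KM\sqrt{(L+1)/J}.
$$
So (7), and its homogeneous version for $ds$, give
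$$
s_w=1+o(1),\qquad ds_w=o(1),\qquad r=\varepsilon+o(1),\qquad dr=o(1).
$$
The wall equation in (1), together with $u\le4K$, then gives $du=\gamma\mu-u+o(1)$. Using also (5) and $|\alpha\,dz|\le2$, we obtain
$$
u^+-\mu^+=(1-\alpha)(u-\mu)+\alpha\,o(1),\qquad p^+-2\mu^+=(1-\alpha)(p-2\mu)+\alpha\,o(1).
$$
Both differences start at zero. The updates are convex combinations, so the errors do not accumulate:
$$
u=\mu+o(1),\qquad p=2\mu+o(1) \tag{9}
$$
at iterates $0,\dots,\ell+1$, uniformly in $\ell$.

By (4), at iterates $0,\dots,\ell$ and for large $J$,
$$
|dz+\gamma z|=\left|\frac{\varepsilon(1-z^2+2\gamma z^2)+o(1)}{2\mu-2z\varepsilon+o(1)}\right|\le\frac{3\varepsilon}{\mu_*}=\frac\gamma{8R}.
$$
Let $\omega=z-z^0-\gamma\beta_0(1-\mu)$, which starts at zero. Since $z^0=-\beta_0$, the last inequality and (2) give
$$
\omega^+\ge(1-\alpha\gamma)\omega+\alpha\gamma\beta_0\big[(1-\gamma)(1-\mu)+\gamma\mu\big]-\frac{\alpha\gamma}{8R}.
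$$
The bracket is nonnegative, so $\omega\ge-1/(8R)$ up to iterate $\ell+1$. Equivalently,
$$
R(z-z^0)\ge4(1-\mu)-\tfrac18.
$$
By (6) and (9), every side slack at iterate $\ell+1$ is at least $\frac12-\frac18-o(1)\ge\frac14$, as claimed.

This proves the lemma up to and including the first iterate with $\mu<\mu_*$, if there is one. At that iterate, (9) and $s_w\le g_u/M=1+o(1)$ give $us_w\le2\mu_*$. By Lemma 2.1(a), $us_w\le K\mu_*<1/64$ from then on, and Lemma 4.3(a) applies. □

**Lemma 4.5.** *In Example B, take $\gamma'=1/2$, $\beta_0=\beta/8$ and $J$ sufficiently large. There is a polygonal path in $\mathcal N_\infty(\beta)$ with $O(1)$ segments from the starting point to a symmetric point with $\mu\le2\mu_*$.*

**Proof:** For $\lambda$ decreasing from $1$ to $\mu_*$, put
$$
(u,h,z)=\big(\lambda,\ 8\lambda/J,\ z^0+\beta_0(1-\lambda)\big).
$$
Then $|z|\le\beta_0$. Since $R\beta_0=8$, (6) shows that each side slack is at least $1/2$ and has slope at most $5$ in absolute value as a function of $\lambda$.

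Take a uniform grid on $[\mu_*,1]$ with spacing $\Delta$. For $j\in T$, put $s_j=\lambda/x_j$ at the grid points and interpolate linearly. In each pair, put $s_1+s_2=2\lambda-z^0\varepsilon$. Determine $r$ and the wall and floor multipliers symmetrically from (7). This defines a polygonal path that begins at $(x^0,s^0)$.

We claim that every product lies in $[(1-\beta/4)\lambda,\ (1+\beta/4)\lambda]$. Since $0\le\sum_Ts_j\le4k^2$, the wall and floor products are $\lambda(1+o(1))$, and $r=\varepsilon+o(1)$. The multipliers of a pair are therefore within $\varepsilon+o(1)$ of $\lambda$. As $\varepsilon\le\beta_0\lambda/96$, their products are within $2\beta_0\lambda=\beta\lambda/4$ of $\lambda$.

For a side, $x_js_j/\lambda$ is a convex combination of the numbers
$$
\frac{\lambda'}\lambda\cdot\frac{x_j(\lambda)}{x_j(\lambda')}
$$
at the two adjacent grid points $\lambda'$. The two factors differ from $1$ by at most $\Delta/\mu_*$ and $10\Delta$. A sufficiently small constant $\Delta$ proves the claim.

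In particular $s>0$. The average $\mu$ lies in the same interval as the products, so the path lies in $\mathcal N_\infty(\beta)$ and ends with $\mu\le2\mu_*$. □

We can now prove the two main results. All implied constants depend only on the fixed parameters.

**Theorem 4.1.** *Fix $\beta,\gamma'\in(0,1)$ and $\beta_0\in(0,\beta]$. There are a constant $t_0$ and problems with arbitrarily large $n$, each with a starting point in $\mathcal N_\infty(\beta_0)$, such that:*

*(a) for every $t\ge1$, the long-step algorithm gains $t$ bits in $O(t)$ iterations;*

*(b) every weakly monotone Newton sequence in $\mathcal N_\infty^-(\beta)$, including that of Algorithm I, needs $\Omega(\sqrt n)$ steps to gain $t_0$ bits.*

**Proof:** We may assume $\beta_0\le\beta/8$. Use Example A.

(a) By Lemmas 4.4, 4.3(b) and 2.1(c), every step size is at least $\beta\gamma'/(2\Gamma^2)$. Now apply (2).

(b) Join consecutive iterates by segments. These lie in $\mathcal F_0$ and satisfy $c^Tx\le c^Tx^0$. Lemma 2.1(a), applied also to intermediate step sizes, bounds all products on them by $K$. Lemma 4.2 gives at least $k/12=\Omega(\sqrt n)$ steps. □

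**Theorem 4.2.** *Fix $\beta\in(0,1)$. There are a constant $t_0$ and problems with arbitrarily large $n$, each with a starting point on the central path, such that:*

*(a) for every $t\ge1$, some polygonal path in $\mathcal N_\infty(\beta)$ gains $t$ bits with $O(t)$ segments;*

*(b) for every $\beta'\in(0,1)$, every weakly monotone polygonal path in $\mathcal N_\infty(\beta')$ needs $\Omega(\sqrt n)$ segments to gain $t_0$ bits.*

**Proof:** Use Example B with the parameters of Lemma 4.5.

(a) First follow the path of that lemma. Any point of $\mathcal N_\infty(\beta)$ with $\mu\le2\mu_*$ has all products at most $4\mu_*\le1/64$. By Lemmas 4.3 and 2.1(c), we can continue indefinitely by Newton steps with $\gamma=1/2$ and $\alpha=\beta/(4\Gamma^2)$. Their segments lie in $\mathcal N_\infty(\beta)$.

(b) On such a path all products are at most $2\mu\le2\le K$, so Lemma 4.2 applies. □

The order $\sqrt n$ in Theorem 4.2(b) is best possible. On any problem, Algorithm II of [MTT92] gains $t$ bits monotonically from a central point in $O(\sqrt n\,t)$ steps. With the step sizes guaranteed by Lemmas 4.2(b) and 4.5(b) of that paper, its segments lie in $\mathcal N_2(\beta)\subseteq\mathcal N_\infty(\beta)$.

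## 5 Starting points at the boundary of a neighborhood

The bounds of [MTT92] hold from every starting point in the neighborhood. We now show that, from some of these points, the price of monotonicity is not bounded by any function of $n$.

Consider the problem
$$
\min\Big\{2\sum_ia_iz_i:\ -1\le z_i\le1\ \text{ for all } i\Big\},\qquad 0<a_i\le1.
$$
Each coordinate gives a pair with $r=2a_i$ and $dr=0$. Call a point *balanced* if $p=2\mu$ in every pair. By (5), Newton steps preserve this property. A balanced point is determined by $z$ and $\mu$. By (3) and (4), its products are $\mu(1\pm D_i)$, and
$$
D_i=z_i+\frac{a_i(1-z_i^2)}\mu,\qquad dz_i=-\frac{\gamma\mu z_i+a_i(1-z_i^2)}{\mu-2a_iz_i}. \tag{10}
$$
If $\|z\|_\infty<1$, the point lies in $\mathcal N_\infty^-(\beta)$ exactly when $\|D\|_\infty\le\beta$, and in $\mathcal N_2(\beta)$ exactly when $2\|D\|_2^2\le\beta^2$.

The multiplier of $1+z_i\ge0$ is $\mu+a_i(1-z_i)$, so (2) gives
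$$
\mu^+D_i^+=(1-\alpha)\mu D_i-\alpha^2dz_i\big((1-\gamma)\mu+a_idz_i\big). \tag{11}
$$
We also need two elementary consequences of (10) and (2):
$$
|dz_i+\gamma z_i|=\frac{a_i(1-z_i^2+2\gamma z_i^2)}{\mu-2a_iz_i}\le\frac4\mu\qquad\text{if }\mu\ge4, \tag{12}
$$
$$
\frac\alpha\mu\le2\left(\frac1{\mu^+}-\frac1\mu\right)\qquad\text{if }\gamma\le\tfrac12. \tag{13}
$$

**Lemma 5.1.** *Let $\mu_1>9$. From a balanced point with $\mu=2^t\mu_1$, the Newton steps with $(\gamma,\alpha)=(1,1)$ and then $(0,1-2^{-t})$ gain $t$ bits. Both new points lie in $\mathcal F_0$ and have $\|D\|_\infty\le9/\mu_1$.*

**Proof:** The two new values of $\mu$ are $2^t\mu_1$ and $\mu_1$. By (12), $\|z\|_\infty\le4/\mu_1$ after the first step and $\|z\|_\infty\le8/\mu_1$ after the second. Now use (10). □

**Theorem 5.1.** *Fix $\beta,\gamma'\in(0,1)$. For every sufficiently large even $n$ there is a problem on a cube with the following property. For every $t\ge1$, there is a starting point on the boundary of $\mathcal N_\infty^-(\beta)$ from which gaining $t$ bits takes:*

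*(a) two steps for a suitable Newton sequence in $\mathcal N_\infty^-(\beta)$;*

*(b) $\lceil t/\log_2(1/\gamma')\rceil$ steps for the long-step algorithm;*

*(c) $\Omega(n^{1/4}t)$ steps for every Newton sequence in $\mathcal N_\infty^-(\beta)$ along which $c^Tx$ never increases;*

*(d) $\Omega(\sqrt n\,t)$ steps for every sequence as in (c) that always uses the largest admissible step size, and in particular for Algorithm I.*

**Proof:** Let $n=2k+2$ with $\sqrt k\ge400/(\beta(1-\beta))$. Take $a_0=1$ and $a_1=\dots=a_k=1/\sqrt k$. Put $\mu_1=9/(\beta\gamma'^2)$. Start at the balanced point with
$$
\mu=2^t\mu_1,\qquad D_0=\beta,\qquad z_1=\dots=z_k=-\beta/2.
$$
The coordinates $z_1,\dots,z_k$ remain equal, so the objective is $2(z_0+\sqrt k\,z_1)$.

Part (a) follows from Lemma 5.1. For (b), take $\gamma=\gamma'$ and $\alpha=1$ at an iterate with $\mu\ge\mu_1$. By (10) and (12),
$$
|z_i^+|\le(1-\gamma')\beta+\frac5\mu<1,\qquad |D_i^+|\le(1-\gamma')\beta+\frac6{\gamma'\mu}\le\beta.
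$$
So the long-step algorithm takes full steps until it has gained $t$ bits.

(c) Consider a step from an iterate with $\mu\ge\mu_1$. The objective has not increased, so
$$
z_1\le-\beta/2+2/\sqrt k\le-\beta/4. \tag{14}
$$
The denominators in (10) lie in $[\mu/2,3\mu/2]$. Hence
$$
dz_0\ge-2\gamma-\frac2\mu,\qquad dz_1\ge\frac{\beta\gamma}6-\frac2{\sqrt k\,\mu}. \tag{15}
$$
The condition $dz_0+\sqrt k\,dz_1\le0$ now gives $\gamma\mu(\beta\sqrt k/6-2)\le4$. Thus very little centering is possible:
$$
\beta\gamma\mu\le G:=48/\sqrt k\le\beta.
$$

Let $\omega=\mu(\beta-D_0)$. This is nonnegative in the neighborhood and zero at the start. Assume inductively that $\omega\le G$. By (10), $0\le\beta-2/\mu\le z_0\le\beta$, and so
$$
(1-\beta)/\mu\le-dz_0\le4/\mu.
$$
Also $(1-\gamma)\mu+dz_0\ge\mu-2\ge\mu/2$. Substituting in (11), we obtain
$$
0\le\omega^+\le(1-\alpha)\omega+\alpha G-\tfrac12(1-\beta)\alpha^2. \tag{16}
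$$
This continues the induction, and it shows that $\alpha^2\le2G/(1-\beta)<1/4$. Therefore $\alpha=O(n^{-1/4})$. Since $\mu^+\ge(1-\alpha)\mu\ge4^{-\alpha}\mu$, each step gains $O(n^{-1/4})$ bits.

(d) Since $\alpha<1/2$, a longest step ends with $|D_i^+|=\beta$ for some $i$. Summing (15) over the steps taken so far and using (13), we get $z_1^+\ge-\beta/2-2/\sqrt k$. Together with (14) at the new iterate, this gives $-\beta<D_1^+\le0$. Moreover $D_0^+\ne-\beta$, because $\omega^+\le G<2\beta\mu^+$.

Hence $D_0^+=\beta$, and $\omega=0$ at every iterate considered. Now (16) gives $\alpha\le2G/(1-\beta)=O(n^{-1/2})$. □

The narrow neighborhood also admits an unbounded separation.

**Theorem 5.2.** *Fix $\beta\in(0,1)$. There is a problem with $n=4$ such that, for every $t\ge1$, some starting point on the boundary of $\mathcal N_2(\beta)$ has the following property. Two Newton steps in $\mathcal N_2(\beta)$ gain $t$ bits, while every Newton sequence in $\mathcal N_2(\beta)$ along which $c^Tx$ never increases needs $\Omega(t)$ steps.*

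**Proof:** Choose $\bar z\in\mathbb R^2$ with $0<\bar z_1<-\bar z_2$ and $2\|\bar z\|_2^2=\beta^2$. Choose $a\in(0,1]^2$ with
$$
\frac{1-\bar z_2^2}{1-\bar z_1^2}<\frac{a_1\bar z_1}{a_2|\bar z_2|}<1.
$$
Then $a^T\bar z<0$ and $\theta:=\sum_ia_i\bar z_i(1-\bar z_i^2)>0$. Let $\mu_1\ge18/\beta$ be a sufficiently large constant. The implied constants below do not depend on it. Start at the balanced point with $\mu=2^t\mu_1$ and $D=\bar z$. Lemma 5.1 supplies the two steps.

For the lower bound, suppose that iterates $0,\dots,\ell$ satisfy $\mu\ge\mu_1$ and $a^Tz\le a^T\bar z/2$, as the starting point does. At each of them, (12) and $a^Tdz\le0$ give $\gamma=O(1/\mu)$. Hence $\gamma\le1/2$ and $dz=O(1/\mu)$. Use (13) for the first $\ell$ steps and $\alpha\le1$ for the next. This yields
$$
z^{\ell+1}=\bar z+O(1/\mu^\ell),
$$
so the condition on $a^Tz$ persists. By the Cauchy–Schwarz inequality and (10),
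$$
0\ge\bar z^TD^{\ell+1}-\|\bar z\|_2^2=\frac{\theta+O(1/\mu^\ell)}{\mu^{\ell+1}}+O(1/\mu^\ell).
$$
So $\mu^{\ell+1}/\mu^\ell$ is bounded below by a positive constant. □

In the wide neighborhood, no choice of search directions avoids the difficulty.

**Theorem 5.3.** *Fix $\beta\in(0,1)$ and put $\eta=(1-\beta)/3$. Let $A=(1,1,1)$, $b=1$ and $c=(0,\eta/2,1)^T$. For every $t\ge1$ there is a starting point in $\mathcal N_\infty^-(\beta)$ from which a path of two segments in $\mathcal N_\infty^-(\beta)$ gains $t$ bits, while every weakly monotone polygonal path in $\mathcal N_\infty^-(\beta)$ needs at least $(t-1)/\log_2(16/\eta^2)$ segments.*

**Proof:** Write $s=c+\lambda e$ with $\lambda>0$, and put $f=c^Tx\in(0,1)$. The gap is $f+\lambda$, and the neighborhood is given by
$$
x_j\ge\eta\,\frac{f+\lambda}{\lambda+c_j},\qquad j=1,2,3. \tag{17}
$$
Let $\bar f=\eta(1+c_2)<1/2$ and $\Lambda=2^{t+1}/\beta$. Start with $\lambda=\Lambda$ and $x_j=\eta(\bar f+\Lambda)/(\Lambda+c_j)$ for $j=2,3$. Then
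$$
\frac{f^0-\bar f}\eta=\frac{c_2(\bar f-c_2)}{\Lambda+c_2}-\frac{1-\bar f}{\Lambda+1}\le\frac1{12\Lambda}-\frac1{2(\Lambda+1)}<0.
$$
So (17) holds for $j=2,3$. It holds for $j=1$ because $x_1\ge1-2\eta-\eta/(2\Lambda)\ge\eta+\eta/(2\Lambda)$.

For the short path, note that $x=e/3$ satisfies (17) whenever $\lambda\ge1/\beta$. Move first to $x=e/3$, keeping the gap fixed. This segment stays in the neighborhood, because for fixed $\mu$ the conditions $x_js_j\ge(1-\beta)\mu$ define a convex set of positive pairs. Then decrease $\lambda$ until $t$ bits are gained. At the end, $\lambda\ge2/\beta-1\ge1/\beta$.

For the lower bound, take any point of the neighborhood with $f\le\bar f$. By (17), $x_3\ge\eta\lambda/(\lambda+1)$. Also
$$
x_3=f-c_2x_2\le f-c_2\eta\,\frac{f+\lambda}{\lambda+c_2}\le\eta-\frac{c_2\eta(\bar f-c_2)}{\lambda+c_2},
$$
where the last inequality holds because the middle expression increases with $f$. Since $\bar f-c_2\ge\eta/2$, we conclude that
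$$
\eta^3/4\le(\eta-x_3)(\lambda+1)\le\eta. \tag{18}
$$

Consider a segment from $(x,\lambda)$ to $(x',\lambda')$. The upper bound in (18) at its midpoint gives $(\eta-x_3')(\lambda+1)\le4\eta$. The lower bound at its end then gives
$$
\lambda'+1\ge\frac{\eta^2}{16}(\lambda+1).
$$
To gain $t$ bits, $\lambda+1$ must fall from more than $2^{t+1}/\beta$ to at most $2/\beta+2\le4/\beta$. The bound follows. □

The algorithms of [VY96] and [ADLNV22], started near the central path, have iteration bounds that depend only on $A$. Theorem 5.3 rules out such a bound for a monotone algorithm that accepts every starting point in $\mathcal N_\infty^-(\beta)$ and moves along segments in that neighborhood.

## 6 Concluding remarks

The two-sided neighborhood in Theorem 4.2(b) cannot be replaced by the one-sided one. On the segment between the central points with parameters $\mu$ and $(1-\beta)\mu$, every product is at least $(1-\beta)\mu$ and the average product is at most $\mu$. Both objectives are monotone along the central path. So $O(t)$ such segments form a monotone path in $\mathcal N_\infty^-(\beta)$ that gains $t$ bits.

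The proofs in Section 5 depend on starting points on or exponentially close to the boundary of the neighborhood. They say nothing about an algorithm that may widen its neighborhood. Theorems 4.1 and 4.2 do not need such starting points, but their constants are large and their lower bounds do not grow with $t$.

Two questions remain. We do not know whether Algorithm I can be slower than the long-step algorithm by a factor of order $n$. Nor do we know whether Theorem 4.1 holds with a starting point exactly on the central path.
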